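# Parallelized Iterations in the Gaussian RKHS: Dimension-Free Gradient Estimation and Acceleration Rates with Exact Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a kernel model of the gradient turn $N$ parallel evaluations into fewer sequential iterations? We study this question, raised by the OptEx framework, for objectives of norm at most one in the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel. The domain is a convex subset of the unit ball of $\mathbb R^d$, queries return exact values and gradients, and computation between rounds is unrestricted.

We prove that one round of $N$ randomized queries determines the gradient everywhere in the ball to error $O(N^{-1/2})$, with no dependence on $d$. For $d\ge3N$, even $N$ sequential queries cannot improve this rate. Consequently, global minimization to accuracy $\varepsilon$ takes $O(\lceil 1/(N\varepsilon^2)\rceil)$ rounds, and we show that this linear speedup is essentially optimal once $d$ is a small power of $1/\varepsilon$. An $\varepsilon$-stationary point takes $O(\lceil1/(\varepsilon\sqrt N)\rceil)$ rounds in every dimension. For $d=\lceil\varepsilon^{-\gamma}\rceil$ with $\gamma$ small and $N\le\varepsilon^{-2}$, the optimal number of rounds for stationarity, on a worst-case domain, is $(N\varepsilon^2)^{-1/3}$ up to a factor $\varepsilon^{-O(\sqrt\gamma)}$. In this regime the acceleration rate is therefore essentially $N^{1/3}$.

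## 1 Introduction

First-order optimization is sequential, because each gradient decides where the next one is evaluated. Parallel evaluations can average out noise, but with exact gradients it is unclear what they are good for. For general smooth nonconvex functions in high dimension, even polynomially many queries per round do not reduce the worst-case number of rounds [2].

Shu, Fang, He and Yu [1] proposed to get around this through kernel structure. Their framework, OptEx, fits a kernel model to past gradients and takes cheap proxy steps on the model. For the Gaussian (RBF) kernel, they state an estimation error of $\widetilde O(n^{-1/2})$ from $n$ gradients, and they derive an acceleration rate of $\Theta(\sqrt N)$ over SGD.

Two basic questions remain. First, their bounds pass through the information gain, whose standard estimate is of order $(\log n)^{d+1}$ [8]. This is vacuous in the intended regime, where $d$ is in the millions and $n\ll d$. Can so few gradients predict the gradient at unseen points at all? Second, their lower bound concerns one algorithm. What is the best acceleration available to any algorithm?

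We address both questions for exact oracles, with the kernel assumption expressed as a bound on the RKHS norm. Our contributions are as follows.

- **Dimension-free gradient estimation.** One round of $O(\varepsilon^{-2})$ queries gives a model whose gradient is $\varepsilon$-accurate on the whole unit ball. This count is optimal up to a constant in high dimension (Thm. 1). Any method that stays in the ball and tolerates gradient error $\varepsilon$ can then run all of its iterations without another query.
- **Linear acceleration for global minimization.** With $T$ rounds of $N$ queries, the optimality gap is $O((NT)^{-1/2})$ in every dimension, without convexity. The exponent is optimal when $d$ is at least a small power of $NT$ (Thms. 2 and 3).
- **A cube-root law for stationary points.** Stationarity $O(N^{-1/2}T^{-1})$ is attainable in every dimension. When $d$ is a small power of $NT$, the optimal rate over all randomized algorithms is $N^{-1/2}T^{-3/2}$, up to a small power of $NT$ (Thms. 2 and 3, Cor. 1).

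## 2 Related Work

**Iteration Complexity and Parallelism.** Finding an $\varepsilon$-stationary point of a smooth function takes $\Theta(\varepsilon^{-2})$ queries in high dimension [3]. Bounding higher derivatives in operator norm still leaves a lower bound of $\varepsilon^{-8/5}$ for deterministic first-order methods [3], which was recently sharpened [4]. Parallel methods with few rounds exist in fixed dimension, but their query counts are exponential in $d$ [2, 5]. *Under an RKHS bound, we obtain polynomial acceleration from a number of processors that does not depend on $d$.*

**Approximation in an RKHS.** Dimension-free rates for the Gaussian kernel are known in a weighted $L_2$ norm [9]. Such rates do not control the points that an optimizer selects. The uniform bounds of [10] depend on $d$. The closest result is due to Kunsch [12], who builds on Mathé [11]. He obtains uniform error $\varepsilon$ in certain Hilbert spaces from $O(\varepsilon^{-2}d\log d)$ random linear functionals, which a value or gradient oracle does not supply. The quadratic case of our problem is matrix sketching [13, 14], and tensor sketches estimate contractions with fixed vectors [15]. *Our estimator is uniform over the ball, uses only oracle queries, and loses no logarithm.*

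**Borrowed Techniques.** Our algorithm uses the eigenspaces of a gradient covariance, as in active subspace methods [16]. It also uses a one-sided covariance bound in the spirit of [18], the median of means [17], and regularized Taylor steps [19]. Sampling before descending goes back to Aldous [20].

Our lower bounds use hidden paths [5, 6], a valley and a ridge with opposite slopes [7], Gaussian masking [21], a reflection argument from the method of moving planes [22], and conditioning of Gaussian matrices [26]. The usual path constructions rely on pieces with bounded support. These are unavailable here, because every function in our class is analytic.

## 3 Problem Setup

Let $\mathcal H$ be the RKHS of the kernel $e^{-\|x-x'\|^2/2}$ on $\mathbb R^d$. Its elements are the functions
$$F(x)=e^{-\|x\|^2/2}H(x),\qquad H(x)=\sum_{p\ge0}\frac{A_p(x,\dots,x)}{\sqrt{p!}},\qquad \|F\|_{\mathcal H}^2=\sum_p\|A_p\|_{\mathrm F}^2<\infty,\tag{1}$$
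where $A_p$ is a symmetric $p$-linear form and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm [23]. For a multilinear form, $\|\cdot\|$ denotes the maximum over unit vectors.

We minimize an unknown $F\in\mathcal H$ over a known nonempty compact convex subset $\mathcal X$ of the unit ball. The two error measures are
$$\operatorname{gap}(x)=F(x)-\min_{\mathcal X}F,\qquad S(x)=\operatorname{dist}\big(-\nabla F(x),\mathcal N_{\mathcal X}(x)\big),$$
where $\mathcal N_{\mathcal X}$ is the normal cone. At interior points, $S(x)=\|\nabla F(x)\|$.

A *$(T,N)$-algorithm* is a randomized procedure with $T$ rounds. In each round it queries at most $N$ points of $\mathbb R^d$, chosen from the answers of earlier rounds. It then outputs a point of $\mathcal X$. We count only queries and rounds.

**Assumption 1.** A query at $x$ returns $F(x)$ and $\nabla F(x)$ exactly.

**Assumption 2.** $\|F\|_{\mathcal H}\le1$.

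These differ from the assumptions of [1], so our theorems neither imply nor contradict theirs. Assumption 1 separates the parallelization of iterations from minibatching. Assumption 2 replaces their prior, under which the coordinates of $\nabla F$ are independent Gaussian processes. For the RBF kernel and $d\ge2$, that prior does not produce gradient fields, since $\partial_1\partial_2F$ and $\partial_2\partial_1F$ would be independent.

## 4 The Framework

### 4.1 Multiscale Gradient Estimation

Given a budget of $n$ queries, we estimate each form in (1) separately. The oracle determines $\nabla H=e^{\|x\|^2/2}(\nabla F+xF)$, and one query at $0$ gives $A_0$ and $A_1$.

Fix $p\ge2$, and write $A=A_p$ and $m=\lfloor n/8^p\rfloor$. If $m<4p^2$, set $\widehat A_p=0$. Otherwise let $J$ be the largest integer with $4p^22^J\le m$, and proceed as follows.

**Probes.** Draw independent uniform vectors $z_1,\dots,z_{p-1}\in\{\pm1\}^d$, and put $g=A(z_1,\dots,z_{p-1},\cdot)\in\mathbb R^d$. Then
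$$\sqrt{p!}\,g=\lim_{\tau\to0}\tau^{1-p}\sum_{I\subseteq[p-1]}(-1)^{p-1-|I|}\,\nabla H\Big(\tau\sum_{i\in I}z_i\Big).\tag{2}$$
We take $2m$ independent probes, using a small fixed $\tau$. Over all degrees this costs at most $1+\lfloor\sum_{p\ge2}n/4^p\rfloor\le n$ queries. None of them is adaptive.

**Bands.** From the first $m$ probes, form $\widehat\Sigma=\frac1m\sum_ig_ig_i^\top$, with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, padded by zeros. Let $U_j$ be the span of the eigenvectors with indices in $[2^j,2^{j+1})$, and let $V_j=U_0\oplus\dots\oplus U_j$. Let $Q_j$ and $P_j$ be the projections onto $U_j$ and $V_j$, with $V_{-1}=\{0\}$.

**Medians.** For each $j<J$ with $U_j\neq\{0\}$, take $\frac1{2p}$-nets of the unit spheres of $V_j$ and $U_j$, each of size at most $(5p)^{2^{j+1}}$. For net points $u_1,\dots,u_{p-1}\in V_j$ and $v\in U_j$, the variable
$$X=\langle g,v\rangle\prod_{i<p}\langle z_i,u_i\rangle\tag{3}$$
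has mean $A(u_1,\dots,u_{p-1},v)$. Split the other $m$ probes into $\nu_j=4p^22^j$ groups of size at least $m/(2\nu_j)$, and take the median of the group means of $X$. Let $\widehat A^{(j)}$ be a multilinear form on $V_j^{p-1}\times U_j$ that minimizes the largest deviation from these medians.

**Assembly.** Telescoping and symmetry give
$$A(P_{J-1}x_1,\dots,P_{J-1}x_p)=\sum_{j<J}\sum_{i=1}^pA(P_jx_1,\dots,P_jx_{i-1},P_{j-1}x_{i+1},\dots,P_{j-1}x_p,Q_jx_i).\tag{4}$$
Define $\widehat A_p$ by the right side, with $\widehat A^{(j)}$ in place of $A$. Define $\widehat F$ from these forms as in (1).

The dimension disappears for the following reason. Uniformity over band $j$ costs a factor $2^j$ in variance. However, (4) always places the weakest direction in the slot that the gradient reveals, and there the variance is governed by $\hat\lambda_{2^j}$. The total cost is thus about $\sum_j2^j\hat\lambda_{2^j}\le2\operatorname{tr}\widehat\Sigma$.

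### 4.2 Proxy Updates with Local Corrections

Fix an order $k\ge1$. Let $\rho=\lceil(d+1)^{k-1}/N\rceil$ and $h=C_k/\sqrt{NT}$, where $C_k$ is a sufficiently large constant.

**Algorithm 1.**

1. Spend $\lceil T/2\rceil$ rounds building $\widehat F$, with budget $n=N\lceil T/2\rceil$.
2. Let $x_0$ minimize $\widehat F$ over $\mathcal X$.
3. For $i=0,\dots,\lfloor T/(2\rho)\rfloor-1$, spend $\rho$ rounds computing the degree-$k$ Taylor polynomial $\Psi_i$ of $\Psi=F-\widehat F$ at $x_i$. Set
$$x_{i+1}\in\arg\min_{x\in\mathcal X}\ \widehat F(x)+\Psi_i(x)+h\|x-x_i\|^{k+1}.\tag{5}$$
4. Let $\hat x$ be the iterate $x_{i+1}$ with the smallest $\|x_{i+1}-x_i\|$, or $x_0$ if there were no steps.

For $k=1$, each step needs one query. For larger $k$, we use finite differences of the gradients at the points $x_i+\tau\alpha$, where $\alpha\in\mathbb Z_{\ge0}^d$ and $|\alpha|\le k-1$. There are at most $(d+1)^{k-1}$ such points.

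## 5 Theoretical Results

Assumptions 1 and 2 are in force throughout. The constants $c,C>0$ are absolute, unless subscripts show what they depend on.

### 5.1 Gradient Estimation Analysis

**Theorem 1 (Gradient Estimation Error).**

*(a) For all $d,n\ge1$, the estimator of Sec. 4.1 uses one round of at most $n$ queries. For every integer $k\ge0$ and every $R\ge1$, it satisfies*
$$\mathbb E\sup_{\|x\|\le R}\big\|\nabla^kF(x)-\nabla^k\widehat F(x)\big\|\le\frac{C_{k,R}}{\sqrt n}.$$

*(b) Let $d\ge3n$. For every randomized algorithm that makes $n$ adaptive queries and outputs a vector field $v$, there is an $F$ such that $\sup_{\|x\|\le1}\|\nabla F(x)-v(x)\|\ge c/\sqrt n$ with probability at least $0.9$.*

The proof is in Appx. A.1.

Randomization is essential. Run a deterministic algorithm on $F=0$ with $n<d$, and choose a unit vector $u$ orthogonal to all its queries. The function $e^{-\|x\|^2/2}\langle u,x\rangle^2/\sqrt2$ has norm one and gives the same answers. Hence every deterministic method, including kernel regression along a deterministic trajectory, has constant worst-case error when $n<d$.

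### 5.2 Iteration Complexity Analysis

**Theorem 2 (Upper Bound).** *For all $d,N,T,k\ge1$ and every $\mathcal X$, Algorithm 1 satisfies, with probability at least $0.9$,*
$$\operatorname{gap}(x_0)\le\frac{C_k}{\sqrt{NT}},\qquad S(\hat x)\le\frac{C_k}{\sqrt{NT}}\Big(\frac\rho T\Big)^{k/(k+1)}.$$
*In particular, $k=1$ gives $S(\hat x)\le C/(T\sqrt N)$ in every dimension.*

The proof is in Appx. A.2. The next result applies to all algorithms, with arbitrary query points and unlimited precision.

**Theorem 3 (Lower Bound).** *Fix $\gamma\in(0,1)$. Let $n=NT$ be sufficiently large in terms of $\gamma$, and let $d\ge n^\gamma$. For each target below, there is a domain $\mathcal X$ on which no $(T,N)$-algorithm meets the target with probability at least $1/2$ for every $F$:*

*(a) $S(\hat x)\le n^{-1/2-\gamma}/T$;*

*(b) $\operatorname{gap}(\hat x)\le n^{-1/2-\gamma}$.*

*In both cases $\mathcal X$ is the product of an interval and a Euclidean ball, inside a coordinate subspace.*

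The proof is in Appx. A.3.

Let $T_{\rm opt}$ be the least $T\ge1$ such that, on every $\mathcal X$, some $(T,N)$-algorithm attains $\operatorname{gap}\le\varepsilon$ with probability at least $0.9$ for every $F$. Define $T_{\rm stat}$ in the same way for $S\le\varepsilon$.

**Corollary 1 (Acceleration Rate).** *Fix $\gamma\in(0,0.01]$. Let $\varepsilon$ be sufficiently small, $1\le N\le\varepsilon^{-2}$ and $d\ge\varepsilon^{-\gamma}$. Then*
$$\frac{\varepsilon^{\gamma}}{N\varepsilon^2}\le T_{\rm opt}\le\frac C{N\varepsilon^2},\qquad \frac{\varepsilon^{\gamma}}{(N\varepsilon^2)^{1/3}}\le T_{\rm stat}\le\frac{C}{(N\varepsilon^2)^{1/2}}.$$
*If $d=\lceil\varepsilon^{-\gamma}\rceil$, then also $T_{\rm stat}\le2\varepsilon^{-2\sqrt\gamma}(N\varepsilon^2)^{-1/3}$.*

The proof is in Appx. A.4. Up to small powers of $\varepsilon$, both problems collapse to constantly many rounds at the same parallelism, $N=\varepsilon^{-2}$. Below that point, global minimization accelerates at rate $N$. Stationarity, in dimension $\lceil\varepsilon^{-\gamma}\rceil$, accelerates at rate $N^{1/3}$.

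## 6 Conclusion

With exact oracles, a bounded Gaussian RKHS norm allows parallel gradients to replace sequential iterations in any dimension. The results have three limitations. The estimator takes time exponential in $n$, and the proxy updates minimize nonconvex functions. The differences in (2) need high precision, and we claim nothing for noisy oracles. Finally, in unrestricted dimension the exponent of $T_{\rm stat}$ is only located between $1/3$ and $1/2$.

## Appendix A: Proofs

We use three standard facts.

- **Hypercontractivity** [24]. If $Y$ is a polynomial of degree at most $p$ in independent uniform signs, then $\|Y\|_{L^r}\le(r-1)^{p/2}\|Y\|_{L^2}$ for $r\ge2$. By Minkowski's inequality, this also holds for $Y$ with values in a Euclidean space.
- **Symmetrization and contraction** [25]. For i.i.d. vectors $g_i$ distributed as $g$,
$$\mathbb E\sup_{\|u\|\le1}\Big(\mathbb E|\langle g,u\rangle|-\frac1m\sum_{i\le m}|\langle g_i,u\rangle|\Big)\le2\sqrt{\mathbb E\|g\|^2/m}.$$
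- **Gaussian conditioning.** Suppose a standard Gaussian vector is observed through adaptively chosen linear functionals. Given the observations, its component orthogonal to those functionals is still standard Gaussian.

By (1), every derivative of $H$ and of $F$ is bounded on a ball by a constant that depends only on the order and the radius.

### A.1 Proof of Theorem 1

**Lemma A.1.** *If $m\ge4p^2$ and $\tau$ is small enough in terms of $d,m,p$, then $\mathbb E\|\widehat A_p-A_p\|\le C^p/\sqrt m$.*

*Proof.* Assume first that the probes are exact. Let $\Sigma=\mathbb Egg^\top$. Then $u^\top\Sigma u=\|A(\cdot,\dots,\cdot,u)\|_{\mathrm F}^2$ and $\operatorname{tr}\Sigma\le1$.

*Step 1: the bands.* For $Y=\langle g,u\rangle$, hypercontractivity gives $\mathbb EY^4\le9^p(\mathbb EY^2)^2$. Hölder's inequality then gives $(\mathbb EY^2)^{1/2}\le3^p\,\mathbb E|Y|$.

Let $\zeta\ge0$ be the supremum in the symmetrization inequality for the first $m$ probes, so that $\mathbb E\zeta\le2/\sqrt m$. Every unit vector $u\perp V_{j-1}$ satisfies
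$$\sqrt{u^\top\Sigma u}\le3^p\Big(\sqrt{u^\top\widehat\Sigma u}+\zeta\Big)\le\sigma_j:=3^p\Big(\hat\lambda_{2^j}^{1/2}+\zeta\Big).\tag{6}$$
Put $\Gamma^2=\sum_{j\le J}2^j\sigma_j^2$. Since $\sum_j2^j\hat\lambda_{2^j}\le2\operatorname{tr}\widehat\Sigma$ and $2^J\le m$,
$$\mathbb E\Gamma\le2\cdot3^p\,\mathbb E\Big[(\operatorname{tr}\widehat\Sigma)^{1/2}+\sqrt m\,\zeta\Big]\le6\cdot3^p.$$

*Step 2: one band.* Condition on the first $m$ probes. By Cauchy–Schwarz, hypercontractivity and (6), the variable in (3) has $\mathbb EX^2\le9^p\sigma_j^2$. Each group mean therefore has standard deviation at most $\eta_j=3^p\sigma_j\sqrt{2\nu_j/m}$.

If the median errs by more than $t\eta_j$, so do at least half of the groups. By Chebyshev's inequality, this has probability at most $(2/t)^{\nu_j}$. There are at most $(5p)^{p2^{j+1}}\le e^{\nu_j}$ tuples of net points. So the largest error exceeds $t\eta_j$ with probability at most $(2e/t)^{\nu_j}$, and its second moment is at most $C\eta_j^2$.

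On the nets, $\widehat A^{(j)}$ differs from $A$ by at most twice the largest error. The norm of a $p$-linear form is at most twice its maximum modulus on $\frac1{2p}$-nets. Hence the norm $e_j$ of $\widehat A^{(j)}-A$ on $V_j^{p-1}\times U_j$ satisfies $\mathbb Ee_j^2\le C^p2^j\sigma_j^2/m$.

*Step 3: assembly.* The difference between $A$ and the left side of (4) telescopes into $p$ terms, each with one argument orthogonal to $V_{J-1}$. By (6), its norm is at most $p\sigma_J$. By the choice of $J$, we have $\sigma_J\le\Gamma\sqrt{8p^2/m}$. Since $\sum_j\|Q_jx_i\|^2\le\|x_i\|^2$, Cauchy–Schwarz in (4) gives
$$\|\widehat A_p-A\|\le p\Big(\sum_{j<J}e_j^2\Big)^{1/2}+p\sigma_J.$$
The conditional expectation of the right side is at most $C^p\Gamma/\sqrt m$. Step 1 finishes the exact case.

*Step 4: finite differences.* The error in (2) is at most $C_p\tau d^{p/2}$ for small $\tau$. Choose $\tau$ so that each probe has error at most $d^{-p}/m$. Then $\zeta$, $(\operatorname{tr}\widehat\Sigma)^{1/2}$ and each value of $X$ change by at most $1/m$. The two halves of the sample remain independent. The argument above therefore goes through, with an additional error of at most $C^p/\sqrt m$. ∎

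*Proof of Thm. 1(a).* Use Lemma A.1 when $m\ge4p^2$, and $\|A_p\|\le1$ otherwise. In both cases $\mathbb E\|\widehat A_p-A_p\|\le C^p/\sqrt n$. Hence
$$\mathbb E\sup_{\|x\|\le R}\|\nabla^k(H-\widehat H)(x)\|\le\frac1{\sqrt n}\sum_{p\ge2}\frac{p^k(CR)^p}{\sqrt{p!}},$$
and the series converges. The derivatives of $e^{-\|x\|^2/2}$ have norms bounded independently of $d$, so Leibniz's rule completes the proof. ∎

*Proof of Thm. 1(b).* Let $B$ be a symmetric Gaussian matrix on the first $3n$ coordinates. Its entries are independent up to symmetry, with variance $1$ off the diagonal and $2$ on it. In (1), take $A_2=B/(40n)$ and all other forms zero. Markov's inequality gives $\|F\|_{\mathcal H}\le1$ with probability at least $0.99$.

The answer at $x$ is determined by $Bx$, which we reveal. After $n$ queries, choose a $2n$-dimensional subspace $V\subset\mathbb R^{3n}$ orthogonal to all of them, and a unit vector $u\in V$. By Gaussian conditioning, the projection of $\nabla F(u)$ onto $V\cap u^\perp$ is a centered Gaussian vector. It has $2n-1$ independent coordinates, each with standard deviation $\sqrt{2/e}/(40n)$.

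For small $c$, such a vector lies within $c/\sqrt n$ of any prescribed point with probability at most $0.01$. Averaging over $B$ gives the required $F$. ∎

### A.2 Proof of Theorem 2

**Lemma A.2.** *Suppose $\|\nabla^{k+1}\Psi\|\le h$ on $\mathcal X$ and $\operatorname{gap}(x_0)\le\Delta$, where $h,\Delta>0$. After $I\ge1$ steps of (5), the endpoint of the shortest step satisfies*
$$S\le C_k\,h^{1/(k+1)}(\Delta/I)^{k/(k+1)}.$$

*Proof.* Let $r_i=\|x_{i+1}-x_i\|$. At $x_{i+1}$, Taylor's theorem gives $|\Psi-\Psi_i|\le hr_i^{k+1}/2$ and $\|\nabla\Psi-\nabla\Psi_i\|\le hr_i^k$.

Comparing $x_{i+1}$ with $x_i$ in (5) yields $F(x_{i+1})\le F(x_i)-hr_i^{k+1}/2$. Therefore $\min_ir_i^{k+1}\le2\Delta/(hI)$. The optimality condition of (5) yields $S(x_{i+1})\le(k+2)hr_i^k$, which proves the bound.

Finite differences add errors to these inequalities that tend to zero with $\tau$, uniformly in $F$. They are absorbed into $C_k$. ∎

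*Proof of Thm. 2.* By Thm. 1(a) and Markov's inequality, with probability at least $0.9$ all derivatives of $\Psi$ of orders $0,\dots,k+1$ are bounded by $h$ on the unit ball. On this event, $\operatorname{gap}(x_0)\le2h$ and $S(x_0)\le h$. This settles the case $T<2\rho$. Otherwise there are at least $T/(4\rho)$ steps, and Lemma A.2 applies with $\Delta=2h$. ∎

### A.3 Proof of Theorem 3

We construct a polynomial with a long random path, whose only approximate stationary points are far along that path. We then add a Gaussian polynomial that masks the path. The mask is tiny on the domain, yet it limits the algorithm to polylogarithmic progress along the path in each round.

**Parameters.** Let
$$L=\lceil\ln n\rceil,\quad W=L^3,\quad \ell=10TW,\quad m=\lceil n^{\gamma/4}\rceil,\quad \mu=m^{-1/3},\quad q=\lceil60/\gamma\rceil,\quad\beta=0.999.$$
Let $p>q$ be a large odd integer, depending only on $\gamma$.

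In this subsection, $o(1)$ denotes a quantity that vanishes uniformly as first $n\to\infty$ and then $p\to\infty$. Constants in $O(\cdot)$ may depend on $p$ and $\gamma$, while $c$ and $C$ are absolute. *Negligible* means $O(n^{-A})$ for every $A$. Integrals are over $[-\ell,\ell]$ unless stated otherwise. Note that $\ell^2\mu^{q/2}\to0$.

**The path.** We define unit vectors $b_j$ for $|j|\le2\ell L$. For $|j|\le W$, they are distinct coordinate vectors. Take $W$ further disjoint blocks of $m$ coordinates each. For $|j|>W$, draw $b_j$ independently and uniformly from $\{\pm m^{-1/2}\}^m$ in block $j\bmod W$. With one more coordinate, called $s$, the total dimension is $D\le n^{\gamma/3}$. Put
$$a(t)=(2/\pi)^{1/4}L^{-1/2}\sum_je^{-(t-j/L)^2}b_j,\qquad K(t)=e^{-t^2/2}.$$

Except with negligible probability, the following holds for all $t,t'\in[-\ell,\ell]$ and all derivative orders $i,i'\le2$:
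$$\big|\langle a^{(i)}(t),a^{(i')}(t')\rangle-\partial_t^i\partial_{t'}^{i'}K(t-t')\big|\ \text{ is }\begin{cases}\text{at most }\mu&\text{always},\\ \text{negligible}&\text{if }|t-t'|\le2L\text{ or }\min(|t|,|t'|)\le L.\end{cases}\tag{7}$$

To see this, expand the inner product. By Poisson summation, the diagonal terms give the stated kernel with error $O(e^{-cL^2})$. Terms with $|t-j/L|>L$ are negligible. In the second case of (7), the remaining distinct vectors are exactly orthogonal. In general, Hoeffding's inequality bounds all off-diagonal inner products by $Lm^{-1/2}$, and the coefficients have $\ell_1$ norm $O(\sqrt L)$.

**The landscape.** On the cylinder $\mathcal C=\{(s,y):0\le s\le1,\ \|y\|\le1\}$, write $u(t)=\langle a(t),y\rangle$ and define
$$G(s,y)=(1-s)u(0)+s\Big(\int w_s(t)\Big(\frac{u(t)}\beta\Big)^pdt-2\Big),\qquad w_s(t)=1+\frac{st-(1-s)|t|}{2\ell}.$$
The gradient of $e^{-(s^2+\|y\|^2)/8}G$ is a positive multiple of $\nabla G-\frac G4(s,y)$.

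**Lemma A.3 (No early stationary points).** *Assume (7), with $p$ and then $n$ sufficiently large. Suppose that $\nabla G-\frac G4(s,y)$ is within $\mu/\ell$ of $\mathcal N_{\mathcal C}(s,y)$. Then $|u(t)|>1/2$ for some $t$ with $\ell/2\le|t|\le\ell$.*

*Proof.* Suppose the conclusion fails.

*Step 1: the stationarity equations.* A direct computation gives $\partial_sG-sG/4=\int\tilde w\,(u/\beta)^p-\Theta$, where
$$\tilde w=\Big(1-\frac{s^2}4\Big)w_s+s\,\partial_sw_s\in\Big[\frac38,\frac52\Big],\qquad\Theta=2-\frac{s^2}2+\Big(1+\frac{s(1-s)}4\Big)u(0)\in[0.43,3.1].$$
Therefore
$$s>0\ \Rightarrow\ \int\tilde w\,(u/\beta)^p\ge0.4,\qquad\qquad s<1\ \Rightarrow\ \int\tilde w\,(u/\beta)^p\le4.\tag{8}$$
Put $\omega=sp\beta^{-p}w_su^{p-1}$, which is nonnegative because $p$ is odd. The condition in $y$ reads
$$(1-s)a(0)+\int\omega(t)a(t)\,dt=\lambda y+e,\qquad\|e\|\le\mu/\ell.\tag{9}$$
Here $\lambda\ge G/4$, with equality if $\|y\|<1$.

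*Step 2: $y$ is close to the path.* Let $E\subset[-\ell,\ell]$ have measure at most $1/\mu$. By (7) and Schur's test, the Gram operator of $a$ on $L^2(E)$ has norm at most $\sqrt{2\pi}+1<4$. Thus $\int_Eu^2<4$. It follows that $\{u^2>4\mu\}$ has measure less than $1/\mu$, and so
$$\int|u|^q\le4+o(1)+2\ell(4\mu)^{q/2}\le5.\tag{10}$$

Let $M=u(t_*)$ be the maximum of $u$ on $[-\ell,\ell]$. If $s>0$, then (8) and (10) give $M\ge\beta-o(1)$. If $s=0$, then (9) gives $|\lambda|\ge1-o(1)$, while $|G|/4\le1/4+o(1)$. In that case $\lambda>0$, $\|y\|=1$ and $M=1-o(1)$.

In both cases $|t_*|<\ell/2$, $u'(t_*)=0$ and $\|y-a(t_*)\|\le0.045$. By (7), $u(t)$ is within $0.05$ of $K(t-t_*)$, and $u''(t)$ is within $0.09$ of $K''(t-t_*)$. Hence
$$M-(t-t_*)^2\le u(t)\le M-\tfrac14(t-t_*)^2\ \text{ if }|t-t_*|\le\tfrac12,\qquad|u(t)|\le0.94\ \text{ otherwise}.\tag{11}$$

By (10), the second region contributes at most $5\cdot0.94^{p-1-q}$ to $\int|u|^{p-1}$ and to $\int|u|^p$. The first contributes at least $cM^p/\sqrt p$. By (11), all but an $o(1)$ fraction of either integral therefore comes from points within $o(1)$ of $t_*$.

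If $s<1$, then (8) now forces $M=\beta+o(1)$. This excludes $s=0$. So $s>0$, and (8) gives $\int(u/\beta)^p\ge0.15$.

Let $\Omega_1=\int\omega\ge csp$ and $\Omega=1-s+\Omega_1\ge1$. Then (9) becomes
$$\lambda y=(1-s)a(0)+\Omega_1a(t_*)+o(\Omega).\tag{12}$$
Since $\langle a(0),a(t_*)\rangle\ge-o(1)$, the right side has norm at least $2\Omega/3$. Its inner product with $a(t_*)$ is at least $-o(\Omega)$, so $\lambda\ge2\Omega/3$. Since $G\le(1+o(1))\Omega$, we have $\lambda>G/4$. Therefore $\|y\|=1$ and $\lambda=O(1)$.

*Step 3: decay.* Pairing (9) with $a(t)$ gives
$$\lambda u(t)=(1-s)K(t)+\int K(t-t')\omega(t')\,dt'+\mathrm{err}(t).\tag{13}$$
Here $|\mathrm{err}(t)|\le2\mu\Omega$ for all $t$, and $\mathrm{err}(t)=o(1/\ell)$ for $|t|\le L$. In particular, $u\ge-3\mu$.

Let $\varphi(t)=e^{-|t|}+e^{-|t-t_*|}+\mu$ and $\Lambda=\sup|u|/\varphi<\infty$. By (11), $\omega(t')\le o(1)|u(t')|$ when $|t'-t_*|>1/2$. Also, $K*\varphi\le C\varphi$. All other contributions to (13) are at most $C\Omega\varphi(t)$. Hence $\Lambda\le C+o(1)\Lambda$, which gives
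$$|u(t)|\le C\big(e^{-|t|}+e^{-|t-t_*|}+\mu\big).\tag{14}$$
In particular, $\omega/s=O(\mu^{p-1})$ at distance more than $L$ from $\{0,t_*\}$.

*Step 4: balance along the path.* Pair (9) with $s^{-1}\int\omega(t)a'(t)\,dt$, a vector of norm $O(1)$. Integration by parts shows that its inner product with $y$ is
$$\int w_s\,\frac{d}{dt}(u/\beta)^p\,dt=-\int w_s'\,(u/\beta)^p\,dt+O(\mu^p).$$

By (7) and (14), we may replace $\langle a'(t),a(t')\rangle$ by $K'(t-t')$ throughout, at a total cost of $o(1/\ell)$. The double integral $\iint\omega(t)\omega(t')K'(t-t')$ vanishes because $K'$ is odd. Setting $f(t)=(\omega(-t)-\omega(t))/s$, we obtain
$$\lambda\int w_s'\,(u/\beta)^p\,dt=-(1-s)\int_0^\ell tK(t)f(t)\,dt+o(1/\ell).\tag{15}$$
If $s=1$, then $w_s'=1/(2\ell)$, so the left side is at least $c/\ell$. This is a contradiction.

*Step 5: the case $0<s<1$.* Now $\|y-a(t_*)\|^2=2-2\beta+o(1)$ is bounded away from zero. Because $y$ is a unit vector, (12) forces $|t_*|\ge c$ and $1-s\ge c\,\Omega_1$. Thus $s\le C/p\le1/4$, and so
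$$\frac1{4\ell}\le-\operatorname{sign}(t)\,w_s'(t)\le\frac1{2\ell},\qquad|w_s(t)-w_s(-t)|\le\frac{|t|}\ell.$$
These properties, and the validity of (13)–(15), are preserved under $t\mapsto-t$. We may therefore assume $t_*\ge c$.

For $t\ge0$, (11) and (14) give $|u(-t)|\le\beta-c$ and $|u(-t)|\le C(e^{-t}+\mu)$. The mass of $|u/\beta|^p$ concentrates at $t_*$, so the left side of (15) is at most $-c/\ell$. It remains to prove that $f^*:=\sup_{[0,\ell]}f_+$ is $o(1/\ell)$.

Let $\delta=\sup_{[0,L]}(u(-t)-u(t))_+$. For $0\le t\le L$, subtracting (13) at $t$ from (13) at $-t$ gives
$$\lambda\big(u(-t)-u(t)\big)=s\int_0^\ell\big[K(t-t')-K(t+t')\big]f(t')\,dt'+o(1/\ell).$$
The bracket lies in $[0,K(t-t')]$. Hence $\delta\le4f^*+o(1/\ell)$.

Conversely, if $t>L$ or $u(-t)\le0$, then $|u(-t)|\le C\mu$, and so $f(t)\le o(1/\ell)$. For all other $t\ge0$, convexity of $v\mapsto v^{p-1}$ gives
$$f(t)\le p\beta^{-p}u(-t)^{p-2}\Big(\frac32p\,\delta+\frac{t\,u(-t)}\ell\Big)\le o(1)\Big(\delta+\frac1\ell\Big).$$
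The last step uses $u(-t)\le\beta-c$ and $t\,u(-t)\le C$.

The two bounds together give $f^*=o(1/\ell)$. The right side of (15) is then at least $-o(1/\ell)$, which is a contradiction. ∎

**The mask.** Let $\tilde a(t)$ keep only the terms of $a(t)$ with $|t-j/L|\le L$. Define $\widetilde G$ like $G$, with $\tilde a$ in place of $a$. The difference $\widetilde G-G$ and its gradient are negligible on $\mathcal C$.

For $1\le j\le10T$, let *segment $j$* be the set $\{t:(j-1)W\le|t|\le jW\}$. Let $Z_j$ be the contribution of this segment to the integral term of $\widetilde G$, and let $Z_j=0$ for $j>10T$. With $\phi_{t,i}(s,y)=s^i\langle\tilde a(t),y\rangle^p$, we have
$$Z_j=\int_{\text{segment }j}\big(c_1(t)\phi_{t,1}+c_2(t)\phi_{t,2}\big)\,dt$$
for deterministic coefficients $c_i(t)=O(1)$.

Regard polynomials as coefficient vectors. Let $\Sigma$ be the average of $\sum_{i=1}^2\mathbb E\,\phi_{t,i}\phi_{t,i}^\top$ over $t$ in segment $j$. This matrix is the same for all $j\ge2$, because the law of $\tilde a(t)$ has period $W/L$ on $|t|\ge W$.

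Let $\kappa=n^{1+\gamma}$, and draw a polynomial $\Xi\sim\mathcal N(0,\kappa\Sigma)$ independently of $b=(b_j)$. The hard instance is
$$F(x)=-\frac{e^{-\|x\|^2/2}}{L\sqrt\kappa}\,(\widetilde G+\Xi)(2x),\qquad\mathcal X=\tfrac12\mathcal C.\tag{16}$$
If $d>D$, the polynomial ignores the extra coordinates, and these coordinates vanish on $\mathcal X$. This changes neither the norm, nor $S$, nor the information in a query. We may thus take $d=D$.

**Lemma A.4 (Size of the instance).** *With probability $1-o(1)$, we have $\|F\|_{\mathcal H}\le1$, and $|\Xi|+\|\nabla\Xi\|\le n^{-4}$ on $\mathcal C$.*

*Proof.* For a polynomial $P$ of degree at most $p+2$, the RKHS norm of $e^{-\|x\|^2/2}P(2x)$ is at most $O(1)$ times the Frobenius norm of its coefficient tensors, by (1). For $\widetilde G$, (7) bounds the squared Frobenius norm by
$$O\Big(1+\iint|\langle\tilde a(t),\tilde a(t')\rangle|^p\,dt\,dt'\Big)=O(\ell+\ell^2\mu^p)=O(\kappa).$$
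For $\Xi$, its expectation is $O(\kappa)$. Markov's inequality proves the first claim.

Next, write $\Xi=s\,\Xi_1(y)+s^2\,\Xi_2(y)$, where each $\Xi_i$ is Gaussian and homogeneous of degree $p$. For unit $y$,
$$\operatorname{Var}\Xi_i(y)\le\kappa\sup_{W\le|t|\le2W}\mathbb E\langle\tilde a(t),y\rangle^{2p}=O\big(\kappa(L/m)^p\big).$$
By polarization, $\Xi_i$ and its gradient are bounded on the unit ball by $O(1)$ times the maximum of $|\Xi_i|$ on a net of size $e^{O(D)}$. This maximum has expectation $O\big(\sqrt{D\kappa(L/m)^p}\big)=O(n^{-5})$. ∎

**Lemma A.5 (The path stays hidden).** *Run any $(T,N)$-algorithm on (16), and write its output as $\hat x=\frac12(\hat s,\hat y)$. Except with negligible probability, $|\langle\tilde a(t),\hat y\rangle|\le1/3$ whenever $\ell/2\le|t|\le\ell$.*

*Proof.* Fix the algorithm's coins. Give the range of $\Sigma$ the inner product $\langle\cdot,\cdot\rangle_*$ under which $\Xi$ is standard Gaussian. Every $Z_j$ with $j\ge2$ lies in this range.

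A query reveals $D+1$ linear functionals of $\widetilde G+\Xi$. Let $\Pi_i$ be the orthogonal projection onto the span of their representers from rounds $1,\dots,i$, with $\Pi_0=0$. It has rank at most $n(D+1)$, and it is determined by the answers before round $i$.

For a fixed orthogonal projection $\Pi$ of at most this rank, Cauchy–Schwarz and the definition of $\Sigma$ give
$$\mathbb E\|\Pi Z_j\|_*^2\le O(W^2)\,\frac{n(D+1)}\kappa\le n^{-\gamma/2}\qquad(j\ge2).$$
Hypercontractivity, with arbitrarily large fixed moments, shows that $\|\Pi Z_j\|_*>1$ has negligible probability. Likewise, fix $y$ in the unit ball. Hoeffding's inequality, applied to each $\langle b_i,y\rangle$, shows that $|\langle\tilde a(t),y\rangle|$ exceeds $1/3$ somewhere on segment $j\ge2$ with negligible probability.

For $i\le T$, let $\mathcal B_{i,j}$ be the event $\|\Pi_iZ_j\|_*>1$. Let $\mathcal B_{T+1,j}$ be the event that $|\langle\tilde a(t),\hat y\rangle|>1/3$ somewhere on segment $j$. We show that, except with negligible probability, no $\mathcal B_{i,j}$ with $j\ge2i+2$ occurs.

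Fix such a pair $(i,j)$, and put $Y=Z_{j-2}+\dots+Z_{j+2}$. Let $\mathbb P$ be the true experiment. Let $\mathbb Q$ be the experiment in which the oracle uses $\widetilde G-Y+\Xi$. Under $\mathbb Q$, all answers are independent of the vectors that determine $\tilde a$ on segment $j$. Hence $\mathbb Q(\mathcal B_{i,j})$ is negligible.

Given $b$, the two experiments differ by a shift of $\Xi$ by $Y$. By Gaussian conditioning, the likelihood ratio of $b$ together with the answers before round $i$ is
$$\mathcal L=\exp\Big(\langle\Pi_{i-1}Y,\Xi\rangle_*-\tfrac12\|\Pi_{i-1}Y\|_*^2\Big).$$
The same expression with $2Y$ in place of $Y$ is also a likelihood ratio, so it has $\mathbb Q$-mean one. For the event $\mathcal A=\{\|\Pi_{i-1}Y\|_*\le5\}$, this gives $\mathbb E_{\mathbb Q}[\mathcal L^2\mathbf 1_{\mathcal A}]\le e^{25}$.

Both $\mathcal A$ and $\mathcal B_{i,j}$ are determined by $b$ and the answers before round $i$. By Cauchy–Schwarz,
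$$\mathbb P(\mathcal A\cap\mathcal B_{i,j})\le e^{13}\,\mathbb Q(\mathcal B_{i,j})^{1/2},$$
which is negligible.

Suppose $i$ is the first index at which some $\mathcal B_{i,j}$ with $j\ge2i+2$ occurs. Since $j-2\ge2(i-1)+2$, the corresponding event $\mathcal A$ holds. A union bound over the $O(T^2)$ pairs proves the claim. Finally, the segments $j\ge2T+4$ cover $\ell/2\le|t|\le\ell$. ∎

*Proof of Thm. 3(a).* With probability $1-o(1)$, (7) and the conclusions of Lemmas A.4 and A.5 all hold. On this event, suppose that $S(\hat x)\le\mu/(2\ell L\sqrt\kappa)$. By (16) and Lemma A.4, the point $(\hat s,\hat y)$ then satisfies the hypothesis of Lemma A.3. The conclusion of that lemma contradicts Lemma A.5. Therefore
$$S(\hat x)>\frac{\mu}{2\ell L\sqrt\kappa}\ge\frac{c\,n^{-1/2-7\gamma/12}}{L^4T}>\frac{n^{-1/2-\gamma}}T.$$
Averaging over $(b,\Xi)$ gives an $F$ of norm at most one on which the algorithm fails with probability greater than $1/2$. ∎

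*Proof of Thm. 3(b).* Put $T'=2\lceil n^{\gamma/4}\rceil T$, $n'=NT'$, $k=\lceil20/\gamma\rceil$ and $\gamma'=\gamma/(20k)$. Take the domain from part (a) for the parameters $(T',N,\gamma')$. Its dimension $D$ satisfies $(D+1)^{k-1}\le n^{\gamma/4}$.

Suppose a $(T,N)$-algorithm attains the gap $\Delta=n^{-1/2-\gamma}$ on this domain with probability at least $1/2$ for every $F$. As after (16), it yields such an algorithm in dimension $D$. Follow it by $T$ steps of (5), with $\widehat F=0$ and $h=C_k$. The combined algorithm uses at most $T'$ rounds. By Lemma A.2 and $T/\Delta\le n^{5/2}$, with probability at least $1/2$ it attains
$$S\le C_k(\Delta/T)^{k/(k+1)}\le C_k\,\frac{n^{-1/2-7\gamma/8}}T\le\frac{(n')^{-1/2-\gamma'}}{T'}.$$
This contradicts part (a) in dimension $D$. ∎

### A.4 Proof of Corollary 1

The two dimension-free upper bounds follow from Thm. 2 with $k=1$.

For $d=\lceil\varepsilon^{-\gamma}\rceil$, take $k=\lceil\gamma^{-1/2}\rceil$ and $T=\lceil\varepsilon^{-2\sqrt\gamma}(N\varepsilon^2)^{-1/3}\rceil\le1/\varepsilon$. Then $\rho\le C_k\varepsilon^{-\sqrt\gamma}$ and $T^{1/(k+1)}\le\varepsilon^{-\sqrt\gamma}$. Thm. 2 gives
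$$S\le C_k\,\varepsilon^{-2\sqrt\gamma}N^{-1/2}T^{-3/2}\le C_k\,\varepsilon^{1+\sqrt\gamma}\le\varepsilon.$$

Each lower bound is trivial if it is below one. Otherwise let $T$ be its integer part. Then $n=NT$ is at most $\varepsilon^{-2}$, and it tends to infinity as $\varepsilon\to0$, uniformly in $N$.

For $T_{\rm stat}$, apply Thm. 3(a) with parameter $\gamma/2$. It rules out the accuracy $n^{-1/2-\gamma/2}/T\ge\varepsilon^{1-\gamma/2}$.

For $T_{\rm opt}$, apply Thm. 3(b) with parameter $\gamma/8$. It rules out the accuracy $n^{-1/2-\gamma/8}\ge\varepsilon^{1-\gamma/4}$.

Both accuracies exceed $\varepsilon$, so $T$ rounds do not suffice. ∎
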